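\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[hmargin=28mm,vmargin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dl}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\diam}{diam}

\title{Smallest Prediction Sets in Metric Spaces via\\ Greedy Hulls and Multiscale Local Radii}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

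\begin{abstract}
Conformal prediction sets for responses in a metric space come with coverage guarantees, but little is known about their size, and there is often no volume with which to measure them. We determine how close a distribution-free procedure can come to the smallest of \emph{all} sets with slightly higher coverage. For every regular submodular notion of size, the minimax ratio of attained to oracle size with $n$ observations is, up to constants, the largest factor by which the size of a set can exceed that of its $n$-point subsets. A polynomial-time conformal procedure attains it. For mean width in $\R^D$ the ratio is $\{1+o(1)\}(1-n^{-2/D})^{-1/2}$. With honest forest weights, the coverage and size guarantees hold conditionally on the covariates, without entropy, moment or score continuity conditions. For Talagrand's chaining functional, which extends mean width to all metric spaces, the minimax ratio in every Polish space is of order $(1+\dim/\log n)^{1/2}$, where $\dim$ is the doubling dimension. It is attained by a fixed weighted sum of expected local radii, and by no single expected local radius.
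\end{abstract}

\noindent\textbf{Keywords:} Conformal prediction, Majorizing measure, Metric space, Oracle inequality, Submodular function

\section{Introduction}\label{sec:intro}

Conformal prediction turns any nonconformity score into a set $\hat C(X_0)$ that contains a future response with a prescribed probability,
\begin{equation}\label{eq:marginal}
\Pp\{Y_0\in\hat C(X_0)\}\ge 1-\alpha,
\end{equation}
whatever the law of the data \citep{vovk2005}. Since every score gives \eqref{eq:marginal}, scores must be compared by the size of their sets. For Euclidean responses with a smooth density, scores built from density estimates approach the set of least volume \citep{lei2013,lei2014,izbicki2022,ohn2026}. For arbitrary laws this is impossible \citep{gao2025a}. Distribution-free theory therefore restricts the competitors to a class of finite VC dimension, such as unions of intervals, balls or ellipsoids \citep{scott2006,gao2025a,gao2025b,gao2025c}.

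For distributions, networks and other random objects, prediction sets have been built from balls around a fitted value \citep{lugosi2025} and from distance profiles \citep{zhou2025}. \citet{qiu2026} use the conditional expected local radius (CELR), a conditional version of the distance to a measure \citep{chazal2011}, and estimate it with a random forest. They motivate the score by its link to the density, and they prove marginal and asymptotic conditional validity. \citet{cholaquidis2026} prove that a related set converges to its population version. These results do not compare the sets with the smallest possible ones. In a general metric space, such a comparison first needs a notion of size.

Many natural sizes are submodular, that is, they have diminishing returns. Examples are volume, the measure of a neighborhood, the area of a band of curves, and mean width. The Neyman--Pearson lemma extends to such set functions \citep{huber1973}. \citet{bach2025} derives convex losses for set prediction from them, and \citet{tatti2021} and \citet{gollapudi2026} use nested minimum cuts to compute small bands and subgraphs. We ask the statistical question: for which sizes can one compete with every set under every law, and with what factor? We know of no earlier general answer. The paper makes three contributions.

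First, we prove an oracle inequality for every submodular size $v$. Let $v_N(A)$ be the largest size of a subset of $A$ with at most $N$ points. It bounds the size of any $N$ accepted candidates when a set is evaluated on a finite list, as in \citet{qiu2026}. Our conformal set satisfies, with high probability,
\[
v_N(\hat C)\le(1+\eta)\inf\{v(A):P(A)\ge1-\alpha+\eps\},
\]
where $N$ is a fixed fraction of the sample size that depends only on $\eps$ and $\eta$. The law $P$ is arbitrary and the infimum is over all Borel sets. Forest weights give a conditional version.

Second, we show that this cannot be improved. The minimax ratio of $v(\hat C)$ to the oracle size is governed by $\sup_Av(A)/v_n(A)$. Thus the only obstacle to distribution-free optimality is that a law cannot be distinguished from a large sample drawn from it. For volume, $v_n=0$, and we recover the impossibility result of \citet{gao2025a}. For mean width we obtain the exact asymptotic constant. The characterization fails without submodularity.

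Third, we identify a sense in which local radii are optimal. Talagrand's functional $\gamma_2$ is defined in every metric space and is equivalent to mean width in Hilbert space. A sum of expected local radii over about $\log\log n$ locality levels attains the minimax ratio for this size in every Polish space. Any single level can be worse than the oracle by a factor of order $\sqrt D$ in $\R^D$, even when the law is known.

The proofs combine established tools. The upper bound joins the greedy analysis of \citet{nemhauser1978} to sample compression \citep{littlestone1986}. The compression is monotone in the sense of \citet{bendavid2019}, and \citet{kumar2015} prune by marginal gains in a similar way for distributed optimization. The lower bound uses the resampling argument of \citet{barber2020} and \citet{gao2025a}. Using a law as its own majorizing measure goes back to \citet{fernique1975}; see also \citet{bednorz2015}.

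Section~\ref{sec:size} introduces the sizes and Section~\ref{sec:method} the procedures. Section~\ref{sec:theory} states the guarantees, Section~\ref{sec:examples} works out examples, and Section~\ref{sec:discussion} discusses limitations. Proofs are in the appendix.

\section{Size in a metric space}\label{sec:size}

Throughout, $(\Omega,d)$ is a complete separable metric space with at least two points, $0<\alpha\le1/4$ and $0<\eps\le\alpha/4$. The letters $c$ and $C$ denote positive universal constants. A \emph{size} is a nondecreasing function $v$ from the Borel sets to $[0,\infty]$ such that $v(\emptyset)=0$ and each map $(y_1,\ldots,y_j)\mapsto v(\{y_1,\ldots,y_j\})$ is finite and Borel. The \emph{oracle size} of a law $P$ and the \emph{$N$-point size} of a set $A$ are
\[
v^*(P):=\inf\{v(A):P(A)\ge1-\alpha+\eps\},\qquad v_N(A):=\sup\{v(T):T\subset A,\ |T|\le N\}.
\]
The \emph{witness ratio} $\kappa_N$ is the least $\kappa\ge1$ such that $v(A)\le\kappa v_N(A)$ for all $A$. It is infinite if there is no such number.

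\subsection{Submodular sizes and greedy hulls}

For a finite set $S$, let $\Delta(\omega\mid S):=v(S\cup\{\omega\})-v(S)$ be the cost of adding $\omega$ to $S$.

\begin{assumption}[Submodularity]\label{ass:sub}
For all nonempty finite sets $S\subset T$ and all $\omega\in\Omega$, we have $\Delta(\omega\mid T)\le\Delta(\omega\mid S)$.
\end{assumption}

Measures with finite atoms satisfy Assumption~\ref{ass:sub}. So does
\begin{equation}\label{eq:process}
v(A)=\sup_{T\subset A\text{ finite}}\int\max_{y\in T}f(u,y)\,\lambda(\dl u),
\end{equation}
where $\lambda$ is $\sigma$-finite, $f$ is jointly measurable, and each $f(\cdot,y)$ has a finite nonnegative integral. Indeed, $\{f(u,\omega)-\max_{y\in S}f(u,y)\}_+$ decreases as $S$ grows. This covers the following sizes.
\begin{enumerate}
\item[(1)] \emph{Neighborhood measure.} Taking $f(u,y)=\mathbb I\{d(u,y)<r\}$ gives the measure of the $r$-neighborhood of $A$. It is additive over distant pieces, so it rewards sets that follow separated modes.
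\item[(2)] \emph{Network capacity.} If $f(u,y)\ge0$ is the flow on edge $u$ in network $y$, then $v(A)$ is the total capacity needed to carry any one network in $A$.
\item[(3)] \emph{Band area.} For curves, $f((t,\pm),y)=\pm y(t)$ gives the area between the upper and lower envelopes of $A$.
\item[(4)] \emph{Gaussian width.} In a Hilbert space, $W(A):=\E\sup_{y\in A}\langle G,y\rangle$, where $G$ is the standard Gaussian process. In $\R^D$ this is a multiple of the mean width. It applies to univariate distributions with the $2$-Wasserstein metric and to covariance matrices with the log-Cholesky metric, since both embed isometrically in a Hilbert space.
\end{enumerate}

The following construction extends a finite set $H\ne\emptyset$ to a region. Fix an integer $N\ge2$ and $\eta>0$, and put
\begin{equation}\label{eq:k}
k:=1+\lceil N\log(1+1/\eta)\rceil .
\end{equation}
Start from any $y_1\in H$. For $j=1,\ldots,k-1$, let $S_j=\{y_1,\ldots,y_j\}$, let $y_{j+1}$ maximize $\Delta(\cdot\mid S_j)$ over $H$, and let $t_j$ be the maximum. Let $(S,t)$ be a pair $(S_j,t_j)$ that minimizes $v(S_j)+Nt_j$. The \emph{greedy hull} of $H$ is
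\[
K(H):=\{\omega\in\Omega:\Delta(\omega\mid S)\le t\}.
\]

\begin{proposition}[Greedy hull]\label{prop:hull}
Under Assumption~\ref{ass:sub}, $H\subset K(H)$ and $v_N(K(H))\le(1+\eta)v(H)$.
\end{proposition}

The hull is determined by at most $k$ points of $H$, however large $H$ and $\Omega$ are. This property will replace entropy conditions on $\Omega$.

\subsection{Chaining size and the expected local radius}

Let $N_j=2^{2^j}$. The \emph{chaining size} of a nonempty set is
\[
\gamma(A):=\inf\,\sup_{\omega\in A}\sum_{j\ge0}2^{j/2}d(\omega,T_j),
\]
where the infimum is over sets $T_j\subset\Omega$ with $|T_0|=1$ and $1\le|T_j|\le N_j$. This is a standard form of Talagrand's functional. Subscripts on $\gamma$ below always denote $N$-point sizes. If $\Omega$ is a subset of a Hilbert space, the majorizing measure theorem states that $c\gamma(A)\le W(A)\le C\gamma(A)$ \citep{talagrand1987,talagrand2021}. We do not assume that $\gamma$ is submodular.

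Let $B(\omega,r)$ be the closed ball. For a law $P$, the distance profile is $F(\omega,r)=P\{B(\omega,r)\}$, with quantile function $Q(\omega,\tau)=\inf\{r\ge0:F(\omega,r)\ge\tau\}$. The expected local radius (ELR) of \citet{qiu2026} at level $\beta$ is
\[
R_\beta(\omega)=\frac1\beta\int_0^\beta Q(\omega,\tau)\,\dl\tau,\qquad\text{so that}\qquad\tfrac12Q(\omega,\beta/2)\le R_\beta(\omega)\le Q(\omega,\beta).
\]
One level is not enough to control width.

\begin{proposition}[A single locality level]\label{prop:single}
Let $q=\lceil16/\alpha\rceil$ and $D\ge q$. There is a law $P$ on $\R^D$ with $W^*(P)\le(2\log q)^{1/2}$ such that, for every $\beta\in(0,1]$, every set $\{R_\beta\le t\}$ of probability at least $1-\alpha$ has Gaussian width at least $\sqrt D/10$.
\end{proposition}

We therefore define the \emph{multiscale local radius}
\begin{equation}\label{eq:multi}
\cR_J(\omega):=\sum_{j=0}^J2^{j/2}R_{1/N_j}(\omega),
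\end{equation}
which uses the levels $1/2,1/4,1/16,1/256,\ldots$.

\section{Size-adapted conformal prediction}\label{sec:method}

Let $(X_i,Y_i)$, $0\le i\le2n$, be i.i.d.\ in $[0,1]^p\times\Omega$, and let $P_x$ be the law of $Y$ given $X=x$. Observations $1,\ldots,n$ are used for training and observations $n+1,\ldots,2n$ for calibration. We estimate $P_x$ by
\[
\hat P_x=\sum_{i=1}^nw_x(X_i)\delta_{Y_i},
\]
with nonnegative weights that sum to one and are computed from the training sample. Without covariates all weights equal $1/n$.

\subsection{Selecting a small set of responses}

Put $a=1-\alpha+2\eps/3$. Let $\hat v(x)$ be the least size of a set of training responses with $\hat P_x$-mass at least $a$. A \emph{selection} is a nonempty set $H$ of training responses, which may depend on an independent uniform variable $U$, such that
\begin{equation}\label{eq:selection}
\E_U\hat P_x(H)\ge a,\qquad\E_Uv(H)\le\hat v(x).
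\end{equation}
Here $\E_U$ averages over $U$ alone. Exhaustive search gives a nonrandom selection, and $\E_U$ can then be dropped from the guarantees for our procedure. One coin flip makes the computation efficient.

\begin{proposition}[Polynomial-time selection]\label{prop:selection}
Under Assumption~\ref{ass:sub}, a selection that takes at most two values can be computed with a number of arithmetic operations and evaluations of $v$ that is polynomial in $n$.
\end{proposition}

\subsection{Split conformal calibration}

Algorithm~\ref{alg} scores a candidate by the amount by which it fails to lie in the greedy hull of the selection. Ties in the construction are broken by observation index.

\begin{algorithm}[ht]
\caption{Split conformal prediction with greedy hulls}\label{alg}
\begin{algorithmic}[1]
\Require Observations, a size $v$, parameters $\alpha,\eps,N,\eta$, and a covariate $X_0$
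\State Fit the weights $w_x$ on the training sample.
\State For each calibration covariate $x$ and for $x=X_0$, draw a fresh $U$, compute a selection $H$, and compute the pair $(S,t)$ that defines $K(H)$.
\State Set $\hat s(\omega\mid x)=\{\Delta(\omega\mid S)-t\}_+$.
\State Let $\hat q$ be the $\lceil(1-\alpha)(n+1)\rceil$th smallest of the scores $\hat s(Y_i\mid X_i)$, $n<i\le2n$, or $\infty$ if this rank exceeds $n$.
\State Return $\hat C(X_0)=\{\omega\in\Omega:\hat s(\omega\mid X_0)\le\hat q\}$.
\end{algorithmic}
\end{algorithm}

Given the training sample, the calibration and test scores are exchangeable. Hence \eqref{eq:marginal} holds for every $n$ and every law. The same is true if $\hat s$ is replaced by $\hat\cR_J(\omega\mid x)$, the multiscale local radius of $\hat P_x$. This second score is a weighted sum of estimated CELRs, and evaluating it requires one sort of the distances from $\omega$ to the training responses.

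\section{Theoretical guarantees}\label{sec:theory}

\subsection{Oracle inequalities}

\begin{theorem}[Distribution-free oracle inequality]\label{thm:oracle}
Suppose Assumption~\ref{ass:sub} holds, there are no covariates, and the integer $k$ in \eqref{eq:k} satisfies $k\le n$ and $k\log(e^2n/k)\le n\eps^2/36$. For every law $P$, with probability at least $1-3\exp(-n\eps^2/36)$, the set of Algorithm~\ref{alg} satisfies
\[
\E_UP(\hat C)\ge1-\alpha,\qquad\E_Uv_N(\hat C)\le(1+\eta)\,v^*(P).
\]
\end{theorem}

Up to logarithms in $\eps$ and $\eta$, a sample of size $N/\eps^2$ suffices. This requirement does not depend on $\Omega$, $v$ or $P$. For the conditional version we use forests with the following structure.

\begin{assumption}[Honest forest]\label{ass:forest}
Each tree is a function of independent randomization and of a uniformly drawn subsample of $s_n$ training observations. The subsample is divided at random into a splitting part and an estimation part. The partition does not depend on the estimation responses, and every leaf contains an estimation observation. The tree spreads unit weight evenly over the estimation observations in the leaf of $x$, and $w_x$ is the average of these weights over all subsamples and randomizations.
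\end{assumption}

The splitting rule is arbitrary, so the infinite forest analyzed by \citet{qiu2026} is included. With $m=\lfloor n/s_n\rfloor$, define
\[
\zeta_n:=\E\sum_{i=1}^nw_{X_0}(X_i)\sup_A|P_{X_i}(A)-P_{X_0}(A)|,\qquad\delta_n:=\zeta_n+2\Big\{\frac{k\log(e^2n/k)}m\Big\}^{1/2}.
\]

\begin{theorem}[Conditional validity and conditional size]\label{thm:conditional}
Suppose Assumptions~\ref{ass:sub} and~\ref{ass:forest} hold and $k\le n$. Let $A\subset[0,1]^p\times\Omega$ be any Borel set whose sections satisfy $P_x(A_x)\ge1-\alpha+\eps$. With probability at least $1-8\delta_n/\eps-\exp(-n\eps^2/18)$ over the data and $X_0$,
\[
\E_UP_{X_0}\{\hat C(X_0)\}\ge1-\alpha,\qquad\E_Uv_N\{\hat C(X_0)\}\le(1+\eta)\,v(A_{X_0}).
\]
\end{theorem}

The bias $\zeta_n$ tends to zero if $x\mapsto P_x$ is continuous in total variation and the leaf diameters tend to zero in probability, as they do under the conditions of \citet{wager2018}. If also $s_n\log n=o(n)$, we may let $N\to\infty$ and $\eps,\eta\to0$ slowly, and both conclusions hold with probability tending to one. The entropy, tail and score continuity conditions of \citet{qiu2026} are not needed. On the other hand, they require continuity only of ball probabilities, and their coverage statement is two-sided.

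\subsection{The minimax size ratio}

We return to the case without covariates. A possibly randomized procedure based on $2n$ observations is \emph{valid} if it satisfies \eqref{eq:marginal} under every law. The \emph{minimax ratio} $\rho_n(v)$ is the infimum of the numbers $\rho$ for which some valid procedure satisfies
\[
\Pp\{\E_Uv(\hat C)\le\rho\,v^*(P)\}\ge1-\eps\qquad\text{for every }P\text{ with }v^*(P)<\infty .
\]
Procedures are jointly measurable in the data, $U$ and the candidate. Outer expectations and inner probabilities are used if $v(\hat C)$ is not measurable. We say that $v$ \emph{dominates} a finite measure $\nu$ if $\nu(A)\le v(A)$ for all $A$.

\begin{assumption}[Regularity]\label{ass:regular}
For every Borel set $A$, the size $v(A)$ is the supremum of $\nu(A)$ over the finite measures $\nu$ dominated by $v$.
\end{assumption}

This holds for $\sigma$-finite measures. It also holds for \eqref{eq:process} when $f\ge0$. To see this, assign each $u$ to a maximizer $y_u$ in a finite set $T$, and put $\nu(\{y\})=\int_{\{y_u=y\}}f(u,y)\lambda(\dl u)$. Then $v$ dominates $\nu$ and $\nu(T)=v(T)$.

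\begin{theorem}[Minimax ratio and witness ratio]\label{thm:minimax}
Suppose Assumptions~\ref{ass:sub} and~\ref{ass:regular} hold. Let $M=\lceil2n/\eps\rceil$ and $N=\lfloor c\eps^2n/\log^2(1/\eps)\rfloor$, and suppose $N\ge2$. Then
\[
\frac{1-\alpha-2\eps}{b}\,\kappa_M\ \le\ \rho_n(v)\ \le\ (1+\eps)\,\kappa_N,
\]
where $b=1-\alpha+\eps$ if $v(\Omega)=\infty$ and $b=1$ otherwise. Algorithm~\ref{alg} attains the upper bound, which does not need Assumption~\ref{ass:regular}. In particular:
\begin{enumerate}
\item[(i)] $\rho_n(v)$ and $\kappa_n$ agree up to factors that depend only on $\eps$.
\item[(ii)] $\limsup_n\rho_n(v)\le1$ for all $\alpha$ and $\eps$ if and only if $\kappa_N\to1$ as $N\to\infty$.
\end{enumerate}
\end{theorem}

A minimax problem over all laws and procedures is thus reduced to a deterministic question about approximating sets by finite subsets. For unbounded sizes the leading constants in the two bounds are $1+O(\eps)$.

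\begin{remark}\label{rem:max}
Submodularity cannot be weakened to subadditivity. Let $\Omega=\mathbb N\times\{1,\ldots,q\}$, and let $v(A)$ be the largest number of points of $A$ in one row $\{i\}\times\{1,\ldots,q\}$. This is the maximal width of a discrete band. It is subadditive and regular, and $\kappa_q=1$. Let $P$ be uniform on the graph of a uniformly random function from $\{1,\ldots,M\}$ to $\{1,\ldots,q\}$, so that $v^*(P)=1$. With probability at least $1-2n/M$ the test point lies in an unseen row, where its position is uniform given the data. A valid procedure with ratio $\rho$ therefore satisfies $1-\alpha\le\eps+2n/M+\rho/q$. Letting $M\to\infty$ gives $\rho_n(v)\ge(1-\alpha-\eps)q$ for every $n$.
\end{remark}

\subsection{Optimality of multiscale local radii}

The doubling constant of $\Omega$ is the least $q$ such that every closed ball is covered by $q$ closed balls of half the radius. Let $\dim\Omega=\log_2q\in[1,\infty]$. Consider a law $P$ and any random estimate $\hat P$, with profile $\hat F$ and multiscale local radius $\hat\cR_J$. Put
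\[
e(\hat P):=\sup_{z\in\Omega}\,\E\sup_{r\ge0}|\hat F(z,r)-F(z,r)|.
\]
The supremum over centers is outside the expectation, so no entropy condition is needed to bound it.

\begin{theorem}[Near-minimal chaining size]\label{thm:radius}
Let $J\ge1$ and $N=N_J$. There is a number $t^*$ such that, with probability at least $1-8\sqrt N\,e(\hat P)/\eps$, the set $L=\{\hat\cR_J\le t^*\}$ satisfies $P(L)\ge1-\alpha+\eps/2$ and
\begin{align}
\gamma_{N^4}(L)&\le C\sqrt{\log(1/\eps)}\;\gamma^*(P),\label{eq:finite}\\
\gamma(L)&\le C\sqrt{\log(1/\eps)}\,\Big(1+\frac{\dim\Omega}{\log N}\Big)^{1/2}\gamma^*(P)\qquad\text{if }\dim\Omega<\infty.\label{eq:doubling}
\end{align}
If $\hat P=P$ and $J=\infty$, the coverage bound holds and \eqref{eq:finite} holds for $\gamma(L)$ itself.
\end{theorem}

Sublevel sets are nested, so the bounds apply to every sublevel set with coverage below $1-\alpha+\eps/2$, however it was calibrated. The theorem also applies at a fixed covariate. If Assumption~\ref{ass:forest} holds and ball probabilities are $L_F$-Lipschitz in $x$, as in \citet{qiu2026}, then
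\begin{equation}\label{eq:profile}
e(\hat P_x)\le L_F\,\E\sum_iw_x(X_i)\|X_i-x\|+4/\sqrt m .
\end{equation}

\begin{theorem}[Minimax ratio in every metric space]\label{thm:doubling}
If $n\ge C\eps^{-8}$, then
\[
c\Big(1+\frac{\dim\Omega}{\log n}\Big)^{1/2}\le\rho_n(\gamma)\le C\sqrt{\log(1/\eps)}\,\Big(1+\frac{\dim\Omega}{\log n}\Big)^{1/2}.
\]
The upper bound is attained by split conformal prediction with the score $\hat\cR_J$, where $J$ is the largest integer with $N_J\le\sqrt n$.
\end{theorem}

This score uses only distances and does not depend on $\alpha$, $\eps$ or the dimension. For subsets of a Hilbert space, Theorems~\ref{thm:radius} and~\ref{thm:doubling} hold with $W$ in place of $\gamma$. If $\Omega$ is not doubling, no procedure has a finite ratio, but \eqref{eq:finite} still controls every $n$-point subset of the prediction set.

\section{Examples}\label{sec:examples}

\subsection{Mean width in Euclidean space}

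A set and its convex hull have the same width, so the oracle for $W$ is the best convex set. Convex sets have infinite VC dimension, but the minimax ratio can be found exactly.

\begin{theorem}[Exact constant for mean width]\label{thm:width}
Let $\Omega=\R^D$, where $D=D_n\ge3$ is arbitrary. Fix $\alpha$, and let $\eps=\eps_n\to0$ with $\log(1/\eps_n)=o(\log n)$. Then
\[
\rho_n(W)=\{1+o(1)\}\,\big(1-n^{-2/D}\big)^{-1/2},
\]
and Algorithm~\ref{alg} attains this ratio.
\end{theorem}

The oracle width is thus asymptotically attainable for all laws exactly when $D=o(\log n)$. When $D/\log n\to\infty$, the ratio is asymptotic to $\{D/(2\log n)\}^{1/2}$.

\subsection{Networks and distributions}

For flows on $D$ edges, take $\Omega=[0,\infty)^D$ and $v(A)=\sum_u\sup_{y\in A}y_u$. Choosing near-maximizers for the $N$ largest terms gives $\kappa_N\le\max(1,D/N)$, and the set of unit vectors gives equality. By Theorem~\ref{thm:minimax}, the minimax ratio is of order $1+D/n$ for fixed $\eps$.

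Next let $\Omega$ be the Wasserstein space of distributions on $[0,1]$, and let $v(A)\le1$ be the area of the band spanned by their distribution functions. Given a finite family, keep a member with the largest value at each point $i/l$, $0\le i<l$, and a member with the smallest value at each point $i/l$, $0<i\le l$. Both envelopes are monotone, so each loses area at most $1/l$. Hence $v\le v_N+4/N$ for even $N$. Apply Theorem~\ref{thm:oracle} with $\eta=\eps=1/N$, where $N$ is a small multiple of $(n/\log^2n)^{1/3}$. For every law of the random distribution, with probability tending to one,
\[
\E_Uv(\hat C)\le v^*(P)+C(\log^2n/n)^{1/3}.
\]

\section{Discussion}\label{sec:discussion}

Whether a distribution-free prediction set can be nearly smallest depends on how size is measured. For regular submodular sizes, this is possible exactly when finite subsets witness size. For the chaining size, the limit is set by the doubling dimension, and expected local radii reach it once they are combined across scales.

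The results have limits. The competitor has coverage larger by $\eps$. The polynomial-time selection is randomized, and its running time counts evaluations of $v$, which may themselves need numerical integration. The two bounds in Theorem~\ref{thm:doubling} differ by a factor of order $\sqrt{\log(1/\eps)}$. We have not studied the procedures numerically. Remark~\ref{rem:max} shows that a characterization for all monotone sizes would need more than the witness ratio, and we leave this open.

\appendix
\section{Proofs}

\subsection{Proofs of the propositions}

\begin{proof}[Proof of Proposition~\ref{prop:hull}]
The inclusion holds because $t_j$ is the maximum of $\Delta(\cdot\mid S_j)$ over $H$. Put $h=v(S)+Nt$. If $T\subset K(H)$ and $|T|\le N$, then adding the points of $T$ one at a time gives
\[
v(T)\le v(S\cup T)\le v(S)+\sum_{\omega\in T}\Delta(\omega\mid S)\le h .
\]
By minimality, $h\le v(S_j)+N\{v(S_{j+1})-v(S_j)\}$ for every $j<k$, where $S_k=\{y_1,\ldots,y_k\}$. Equivalently,
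\[
h-v(S_{j+1})\le(1-1/N)\{h-v(S_j)\}.
\]
Since $S_k\subset H$ and $v(S_1)\ge0$, iteration gives $h-v(H)\le(1-1/N)^{k-1}h\le h\eta/(1+\eta)$. Thus $h\le(1+\eta)v(H)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
Let $P$ put mass $\alpha/2$ at a point $z$ with $\|z\|=\sqrt D+1$, and spread the rest evenly over orthonormal vectors $e_1,\ldots,e_q$. Then $W^*(P)\le W(\{e_1,\ldots,e_q\})\le(2\log q)^{1/2}$. A sublevel set $L$ of probability at least $1-\alpha$ contains some $e_i$.

If $\beta\le\alpha/2$, then $R_\beta(z)=0$. Hence $z\in L$ and $W(L)\ge\|z-e_i\|/\sqrt{2\pi}\ge\sqrt D/10$.

Otherwise, let $\|\omega\|\le1/5$. For $\alpha/2<\beta\le1-\alpha/2$,
\[
R_\beta(\omega)\le6/5<7\sqrt2/8\le\sqrt2\,\{1-1/(q\beta)\}\le R_\beta(e_i).
\]
For $\beta>1-\alpha/2$, we use $q\ge64$, $\alpha\le1/4$ and $\|z-\omega\|\le\|z-e_i\|+6/5$ to obtain
\[
\beta\{R_\beta(e_i)-R_\beta(\omega)\}\ge(1-\alpha/2)\{\sqrt2(1-1/q)-6/5\}-(\alpha/2)(6/5)>0 .
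\]
So $L\supset B(0,1/5)$, and $W(L)\ge\E\|G\|/5\ge\sqrt D/10$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:selection}]
Discard responses of zero weight and fix a remaining response $z$. On the sets $H$ of responses that contain $z$, the function $v(H)-\lambda\hat P_x(H)$ is submodular for each $\lambda\ge0$. Its largest minimizer can be found in polynomial time \citep{schrijver2000} and is nondecreasing in $\lambda$ \citep{fujishige2005}. There are therefore at most $n$ distinct largest minimizers.

Let $g_z$ be the lower convex envelope of the points $(\hat P_x(H),v(H))$. Its endpoints come from $\{z\}$ and from the set of all remaining responses. Given two known points of the envelope, minimize with $\lambda$ equal to the slope of their chord. This either finds a new point or shows that the chord is part of the envelope. Hence $O(n)$ minimizations determine $g_z$.

The function $g_z$ is convex and is smallest at its left endpoint, so it is nondecreasing. Put $a_z=\max\{a,\hat P_x(\{z\})\}$. A mixture of at most two of the sets found has mean mass $a_z$ and mean size $g_z(a_z)$. This is at most $v(H)$ for every $H\ni z$ of mass at least $a$. The best choice of $z$ gives \eqref{eq:selection}.
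\end{proof}

\subsection{Proofs of the oracle inequalities}

Every greedy hull of training responses belongs to the family $\mathcal K$ of sets
\[
K_{I,l}=\{\omega:\Delta(\omega\mid Y_I)\le\Delta(Y_l\mid Y_I)\},\qquad Y_I=\{Y_i:i\in I\},
\]
where $I\subset\{1,\ldots,n\}$, $1\le|I|\le k-1$ and $1\le l\le n$. The set $I\cup\{l\}$ has at most $k$ elements and arises from at most $2k$ pairs $(I,l)$. So the number of pairs is at most $2k(en/k)^k\le e^\Lambda$, where $\Lambda:=k\log(e^2n/k)$.

\begin{lemma}\label{lem:compress}
Let $Y_1,\ldots,Y_n$ be independent with laws $P_1,\ldots,P_n$. Let $w_i\in[0,1/m]$ be constants with sum one, and put
\[
V=\max_{K\in\mathcal K}\sum_iw_i\big[\mathbb I\{Y_i\in K\}-P_i(K)\big].
\]
Then $\Pp(V>k/m+u)\le\exp(\Lambda-2mu^2)$ for $u>0$, and $\E V_+\le k/m+(\Lambda/m)^{1/2}$.
\end{lemma}

\begin{proof}
Fix $(I,l)$ and condition on the responses indexed by $I\cup\{l\}$, which determine $K_{I,l}$. Their terms contribute at most $k/m$. The other terms are independent and centered. Since $\sum_iw_i^2\le1/m$, Hoeffding's lemma bounds the moment generating function of their sum by $\exp\{\lambda^2/(8m)\}$. A union bound gives the first claim. The expected maximum of these sums and zero is at most $\{\log(1+e^\Lambda)/(2m)\}^{1/2}\le(\Lambda/m)^{1/2}$, which gives the second.
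\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:oracle} and~\ref{thm:conditional}]
Let $Z(x)=\max_{K\in\mathcal K}\{\hat P_x(K)-P_x(K)\}_+$. By \eqref{eq:selection} and $H\subset K(H)$,
\begin{equation}\label{eq:cover}
\E_UP_x\{K(H)\}\ge a-Z(x).
\end{equation}
Let $P_X$ be the covariate law, and consider the events
\begin{align*}
\mathcal E_1&=\{\hat P_{X_0}(A_{X_0})\ge a\},&\mathcal E_2&=\{Z(X_0)\le2\eps/3\},\\
\mathcal E_3&=\Big\{\int Z\,\dl P_X\le\eps/3\Big\},&\mathcal E_4&=\{\hat q=0\}.
\end{align*}
The set $\hat C(X_0)$ always contains $K(H)$, so \eqref{eq:cover} gives the coverage claim on $\mathcal E_2$. On $\mathcal E_4$ it equals $K(H)$. On $\mathcal E_1$ the training responses in $A_{X_0}$ have mass at least $a$, so $\hat v(X_0)\le v(A_{X_0})$. Proposition~\ref{prop:hull} and \eqref{eq:selection} now give the size claim on $\mathcal E_1\cap\mathcal E_4$.

In both theorems we may assume $n\ge12/\eps$. This follows from the hypothesis of Theorem~\ref{thm:oracle}, and Theorem~\ref{thm:conditional} is vacuous otherwise. Given a training sample in $\mathcal E_3$, the calibration scores vanish independently, each with probability at least $1-\alpha+\eps/3$. The event $\mathcal E_4$ occurs if at least $(1-\alpha)n+2$ of them vanish. By Hoeffding's inequality,
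\[
\Pp(\mathcal E_3\setminus\mathcal E_4)\le\exp\{-2n(\eps/3-2/n)^2\}\le\exp(-n\eps^2/18).
\]

\emph{No covariates.} The hypothesis gives $k/n\le\eps/6$. Lemma~\ref{lem:compress} with $m=n$ and $u=\eps/6$ shows that $\mathcal E_2\cap\mathcal E_3$ fails with probability at most $\exp(-n\eps^2/36)$. For each $A$ with $P(A)\ge1-\alpha+\eps$, Hoeffding's inequality gives $\Pp\{\hat v>v(A)\}\le\exp(-2n\eps^2/9)$. Letting $v(A)$ decrease to $v^*(P)$ gives the same bound for $\Pp\{\hat v>v^*(P)\}$. Using $\{\hat v\le v^*(P)\}$ in place of $\mathcal E_1$ proves Theorem~\ref{thm:oracle}.

\emph{Forest weights.} We may assume $\delta_n\le1$, so that $k/m\le(\Lambda/m)^{1/2}$. Draw $m$ disjoint subsamples at random, grow one tree on each, and let $\tilde w_x$ be the average of their weights. Then $\tilde w_x(X_i)\le1/m$, and $w_x$ is the conditional expectation of $\tilde w_x$ given the data. The family $\mathcal K$ does not depend on the weights, so $Z(x)$ is convex in them. By Jensen's inequality it suffices to bound its expectation with $\tilde w_x$ in place of $w_x$.

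Condition on all covariates, the subsamples, the randomizations, and all responses outside the estimation parts of the $m$ trees. By honesty and disjointness, $\tilde w_{X_0}$ is now fixed, and the responses with positive weight are independent with laws $P_{X_i}$. Apply Lemma~\ref{lem:compress}, treating the conditioned responses as constants. Replacing $\sum_i\tilde w_{X_0}(X_i)P_{X_i}$ by $P_{X_0}$ costs at most $\zeta_n$ in expectation. Hence $\E Z(X_0)\le\delta_n$. The same argument for a single set gives
\[
\E|\hat P_{X_0}(A_{X_0})-P_{X_0}(A_{X_0})|\le\zeta_n+(4m)^{-1/2}\le\delta_n .
\]
By Markov's inequality, $\mathcal E_1$, $\mathcal E_2$ and $\mathcal E_3$ fail with total probability at most $(3+3/2+3)\delta_n/\eps$. This proves Theorem~\ref{thm:conditional}.
\end{proof}

The same reduction proves \eqref{eq:profile}. After conditioning, symmetrize the weighted empirical distribution function of the distances $d(Y_i,z)$ and sort these distances. The expected supremum is at most twice the expected largest absolute partial sum of independent signs with weights $\tilde w_x(X_i)$. By Doob's inequality this is at most $4/\sqrt m$. The first term of \eqref{eq:profile} bounds the bias.

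\subsection{Proof of the minimax characterization}

\begin{lemma}\label{lem:lower}
Let $v$ be any size and $M=\lceil2n/\eps\rceil$. Let $\mu$ be a law with $\mu(A)=1$ such that, for some $s>0$ and $\xi\ge0$,
\[
\mu(E)\le\xi+v(E)/s\qquad\text{for all Borel sets }E .
\]
If a valid procedure has ratio $\rho<\infty$ and $v_M(A)<\infty$, then
\[
\rho\,v_M(A)\ge s\{(1-\alpha-2\eps)/b-\xi\}
\]
with $b=1$. If $v$ dominates measures of arbitrarily large total mass, this also holds with $b=1-\alpha+\eps$.
\end{lemma}

\begin{proof}
If $b<1$, let $\pi$ be a law with $\pi\le v/h$, where $h$ is arbitrarily large. If $b=1$, the law $\pi$ plays no role. Draw $z_1,\ldots,z_M$ independently from $\mu$ and set
\[
P=\frac bM\sum_{i=1}^M\delta_{z_i}+(1-b)\pi .
\]
Almost surely $v^*(P)\le v_M(A)$. Put $u=\rho v_M(A)$, and let $\mathcal G$ be the event that $\E_U\mu(\hat C)\le\xi+u/s$ and, if $b<1$, that $\E_U\pi(\hat C)\le u/h$. This event depends only on the $2n$ observations. It contains $\{\E_Uv(\hat C)\le u\}$, so its probability is at least $1-\eps$.

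Generate each observation by first drawing a label in $\{0,\ldots,M\}$, where label $0$ stands for a draw from $\pi$ and label $i\ge1$ for $z_i$. The test label is nonzero and already used with probability at most $2n/M\le\eps$. If it is nonzero and new, then $Y_0$ has law $\mu$ given the labels, the observations and $U$. Averaging \eqref{eq:marginal} over $z_1,\ldots,z_M$ therefore gives
\[
1-\alpha\le\Pp(\mathcal G^c)+\eps+b(\xi+u/s)+(1-b)u/h .
\]
Let $h\to\infty$ and rearrange.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Take $\eta=\eps$. Since $N\ge2$, we have $k\le3N\log(1/\eps)\le3c\eps^2n/\log(1/\eps)$. For small $c$ this implies the hypotheses of Theorem~\ref{thm:oracle}, and $N\ge2$ also implies $3\exp(-n\eps^2/36)\le\eps$. The upper bound follows from $v\le\kappa_Nv_N$.

For the lower bound, fix $A$ with $v_M(A)<\infty$ and a dominated measure $\nu$ with $s=\nu(A)>0$. Apply Lemma~\ref{lem:lower} to $\mu=\nu(\cdot\cap A)/s$ with $\xi=0$, and take the supremum over $\nu$. This gives $\rho v_M(A)\ge v(A)(1-\alpha-2\eps)/b$ for every attainable ratio $\rho$. If $v(\Omega)=\infty$, Assumption~\ref{ass:regular} supplies the measures of large mass. We leave aside the trivial size $v\equiv0$, for which no ratio is defined. For any other size, either some finite set has positive size or $v_M(\Omega)=0<v(\Omega)$. In the first case the inequality forces $\rho b/(1-\alpha-2\eps)\ge1$, and hence $\rho b/(1-\alpha-2\eps)\ge\kappa_M$. In the second case no finite $\rho$ is attainable.

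For (i), let $T$ be a nonempty set of at most $M$ points and fix $z\in T$. Divide $T\setminus\{z\}$ into $l=\lceil M/(N-1)\rceil$ sets $T_i$ of at most $N-1$ points. By Assumption~\ref{ass:sub},
\[
v(T)-v(\{z\})\le\sum_i\big[v(T_i\cup\{z\})-v(\{z\})\big].
\]
Hence $v_M\le lv_N$ and $\kappa_M\le\kappa_n\le\kappa_N\le l\kappa_M$, where $l$ is bounded in terms of $\eps$.

For (ii), if $\kappa_N\to1$, apply Theorem~\ref{thm:oracle} with a large fixed $N$ and a small fixed $\eta$. Conversely, the lower bound gives $\lim_N\kappa_N\le1/(1-\alpha-2\eps)$, and we let $\alpha\to0$.
\end{proof}

\subsection{Proofs for multiscale local radii}

The nets in the next lemma come from the filtering argument of \citet{lin1992}.

\begin{lemma}\label{lem:level}
For any law and $t\ge0$, let $L=\{\cR_J\le t\}$ be nonempty. Then
\[
\gamma_{N_{J+2}}(L)\le\diam L+6t,\qquad\gamma(L)\le\diam L+6t+Ct\,(2^{-J}\dim\Omega)^{1/2},
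\]
the latter if $\dim\Omega<\infty$. If $J=\infty$, then $\gamma(L)\le\diam L+6t$.
\end{lemma}

\begin{proof}
Fix $\delta>0$ and $j\le J$, and put $r(\omega)=Q(\omega,1/(2N_j))\le2R_{1/N_j}(\omega)$. Choose $z\in L$ with $r(z)$ within $2^{-j}\delta$ of the infimum. Delete every $\omega$ for which $B(\omega,r(\omega))$ meets $B(z,r(z))$, and repeat with the remaining points. The chosen balls are disjoint and each has mass at least $1/(2N_j)$. So the process stops after at most $2N_j\le N_{j+1}$ steps. The set $T_{j+1}$ of chosen centers satisfies
\[
d(\omega,T_{j+1})\le2r(\omega)+2^{-j}\delta\le4R_{1/N_j}(\omega)+2^{-j}\delta,\qquad\omega\in L .
\]
Let $T_0$ consist of any point of $L$. Then, for $\omega\in L$,
\[
\sum_{j=0}^{J+1}2^{j/2}d(\omega,T_j)\le\diam L+4\sqrt2\,t+C\delta .
\]
Letting $\delta\to0$ settles the case $J=\infty$. It also gives the first bound, because a subset of at most $N_{J+2}$ points can serve as its own $T_j$ for $j\ge J+2$.

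For the second bound, the balls of radius $r_0=4t2^{-J/2}+\delta$ centered in $T_{J+1}$ cover $L$. For $j\ge J+2$ we have $N_j/N_{J+1}\ge N_{j-1}$. We may therefore halve the radius $\lfloor2^{j-1}/\dim\Omega\rfloor$ times and still use at most $N_j$ centers. With these centers as $T_j$, the remaining terms sum to at most
\[
2r_0\sum_{j\ge0}2^{j/2}2^{-2^{j-1}/\dim\Omega}\le Cr_0(\dim\Omega)^{1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radius}]
If $\gamma^*(P)=\infty$, take $t^*=\infty$. Otherwise put $g=2\gamma^*(P)$. There are a set $A$ with $P(A)\ge1-\alpha+\eps$ and admissible sets $T_j$ such that
\[
\sum_{j\ge0}2^{j/2}d(y,T_j)\le g,\qquad y\in A .
\]
This is clear if $g>0$. If $g=0$, there are arbitrarily small balls of mass at least $1-\alpha+\eps$. They intersect pairwise, so by completeness $P$ has an atom of at least that mass, which we take as $A$.

Put $D_z=\sup_r|\hat F(z,r)-F(z,r)|$. Since $\sum_{j<J}|T_j|\le2\sqrt N$, Markov's inequality shows that
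\[
\sum_{j<J}\sum_{z\in T_j}D_z\le\eps/4
\]
with probability at least $1-8\sqrt N e(\hat P)/\eps$. We work on this event, which is certain if $\hat P=P$. Write $T_0=\{z_0\}$. Then $A\subset B(z_0,g)$, so $\hat P\{B(z_0,g)\}\ge3/4$. In particular, $\hat R_\beta(y)\le2g$ for $y\in A$ and $\beta\le1/2$.

Let $j_0$ be the least integer with $N_{j_0}\ge8/\eps$, so that $2^{j_0}\le C\log(1/\eps)$. For $j_0\le j<J$ and $z\in T_j$, remove from $A$ the open ball with center $z$ and radius $\hat Q(z,1/N_{j+1})$. Its $\hat P$-mass is at most $1/N_{j+1}=N_j^{-2}$, so its $P$-mass is at most $N_j^{-2}+D_z$. The total mass removed is at most $\sum_{j\ge j_0}N_j^{-1}+\eps/4\le\eps/2$.

Let $y$ be a remaining point of $A$, let $j_0\le j<J$, and let $z$ be a nearest point to $y$ in $T_j$. Then
\[
\hat R_{1/N_{j+1}}(y)\le\hat Q(y,1/N_{j+1})\le d(y,z)+\hat Q(z,1/N_{j+1})\le2d(y,T_j).
\]
Summing over scales gives
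\[
\hat\cR_J(y)\le2g\sum_{j\le j_0}2^{j/2}+2\sqrt2\,g\le10\cdot2^{j_0/2}g=:t^*.
\]
Hence $P(L)\ge1-\alpha+\eps/2$.

Finally, every ball of $\hat P$-mass above $1/4$ meets $B(z_0,g)$. Thus $\hat R_{1/2}(\omega)\ge\{d(\omega,z_0)-g\}/2$ for all $\omega$, and $\diam L\le2g+4t^*$. Lemma~\ref{lem:level} completes the proof, since $N_{J+2}=N^4$ and $2^J=\log_2N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:doubling}]
For the empirical law, the Dvoretzky--Kiefer--Wolfowitz inequality gives $e(\hat P)\le2/\sqrt n$. Also $n^{1/4}<N_J\le\sqrt n$. The event in Theorem~\ref{thm:radius} therefore fails with probability at most $16n^{-1/4}/\eps\le\eps/2$. On that event, each calibration response lies in $L$ with probability at least $1-\alpha+\eps/2$. By Hoeffding's inequality, the conformal threshold exceeds $t^*$ with probability at most $\exp(-n\eps^2/8)\le\eps/2$. Otherwise $\hat C\subset L$, and \eqref{eq:doubling} gives the upper bound.

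For the lower bound, let $q\ge2$ be an integer no larger than the doubling constant. Some ball $B(z,r)$ cannot be covered by $q-1$ balls of radius $r/2$. It therefore contains a set $A$ of $q$ points with mutual distances above $r/2$. For $E\subset A$ with $|E|\ge2$,
\begin{equation}\label{eq:separated}
cr\sqrt{\log|E|}\le\gamma(E)\le Cr\sqrt{\log|E|}.
\end{equation}
For the upper bound in \eqref{eq:separated}, use $T_j=\{z\}$ until $T_j=E$ is allowed. For the lower bound, take the last $j$ at which the constraint forces $|T_j|<|E|$. Then $2^{j+1}\ge\log_2|E|$. Two points of $E$ share a nearest point in $T_j$, so one of them is at distance more than $r/4$ from $T_j$.

Let $\mu$ be uniform on $A$. Since $x/\sqrt{\log x}$ increases on $[2,\infty)$, \eqref{eq:separated} gives $\mu(E)\le1/2+\gamma(E)/s$ for all Borel sets $E$, with $s=cr\sqrt{\log q}$. The term $1/2$ accounts for sets that meet $A$ in at most one point. Lemma~\ref{lem:lower} with $b=1$ gives $\rho\,\gamma_M(A)\ge s/8$. By \eqref{eq:separated},
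\[
\rho\ge c\{\log q/\log\min(q,M)\}^{1/2}.
\]
As $\log M\le C\log n$, the claim follows on taking $q$ as large as possible.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:width}}

Let $B$ be the unit ball, let $\theta$ be uniform on the unit sphere, and put
\[
\psi_N=\max_{\|u_1\|=\cdots=\|u_N\|=1}\E\max_i\langle\theta,u_i\rangle .
\]
The width of a finite set is convex in each of its points, so $\psi_N=W_N(B)/W(B)$.

\emph{Step 1: $\kappa_N=1/\psi_N$ for $N\ge2$.} We average over rotations, as in \citet{schneider1967}. An unbounded set has $W_N=\infty$, and taking closures changes neither $W$ nor $W_N$. So let $A$ be compact. For almost every unit vector $u$, the function $\langle u,\cdot\rangle$ has a unique maximizer $y(u)$ in $A$. Let $u_1,\ldots,u_N$ attain $\psi_N$, and let $i(\theta)$ maximize $\langle\theta,u_i\rangle$. Let $O$ be an independent uniformly distributed orthogonal matrix, and put $T=\{y(Ou_i):i\le N\}$.

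Given $\theta$, the vector $u=Ou_{i(\theta)}$ is uniform, and symmetry gives $\E(O\theta\mid\theta,u)=\langle\theta,u_{i(\theta)}\rangle u$. Since $O\theta$ is uniform given $O$,
\[
\frac{\E W(T)}{\E\|G\|}\ge\E\langle O\theta,y(u)\rangle=\psi_N\,\E\langle u,y(u)\rangle=\psi_N\frac{W(A)}{\E\|G\|}.
\]
Thus $W_N(A)\ge\psi_NW(A)$, with equality for $A=B$.

\emph{Step 2: bounds on $\rho_n(W)$.} Urysohn's inequality states that a ball has the least mean width among convex bodies of given volume \citep{schneider2014}. Let $\mu$ be uniform on $B$. Applying the inequality to the closed convex hull of $E\cap B$ gives
\[
\mu(E)\le\{W(E\cap B)/W(B)\}^D\le W(E)/W(B).
\]
By scaling, $W$ dominates measures of arbitrarily large mass. Lemma~\ref{lem:lower} and the upper bound of Theorem~\ref{thm:minimax} now give
\begin{equation}\label{eq:sandwich}
\frac{1-\alpha-2\eps}{1-\alpha+\eps}\cdot\frac1{\psi_M}\le\rho_n(W)\le\frac{1+\eps}{\psi_N},
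\end{equation}
where $\log M\sim\log N\sim\log n$ by the condition on $\eps_n$.

\emph{Step 3: asymptotics of $\psi_N$.} Let $h(x)=\{1-e^{-2x/(D-2)}\}^{1/2}$. This function is increasing and concave, with $h(0)=0$. The squared norm of the projection of $\theta$ on a plane has the $\mathrm{Beta}(1,(D-2)/2)$ law. Hence, for a unit vector $u$,
\[
\langle\theta,u\rangle=h(V)\cos\Phi,
\]
where $V$ is standard exponential and $\Phi$ is independent and uniform on $[-\pi,\pi]$. The maximum of any $N$ standard exponential variables has mean at most $1+\log N$. By Jensen's inequality,
\[
\psi_N\le h(1+\log N)\le(1+1/\log N)\,h(\log N).
\]
Conversely, take $\lfloor N/2\rfloor$ independent uniform directions and their negatives, so that the maximum is nonnegative. Fix $\delta\in(0,1)$. Given $\theta$, each direction independently has $V\ge(1-\delta)\log N$ and $|\Phi|\le\delta$ with probability $N^{\delta-1}\delta/\pi$. Therefore
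\[
\psi_N\ge\{1-o(1)\}(1-\delta)\cos(\delta)\,h(\log N),
\]
uniformly in $D$. So $\psi_N\sim h(\log N)$. By concavity, both $\psi_N$ and $\psi_M$ in \eqref{eq:sandwich} are asymptotic to $h(\log n)$. Finally,
\[
1\le\frac{h(\log n)^2}{1-n^{-2/D}}\le\min\Big\{\frac D{D-2},\ \frac1{1-n^{-2/D}}\Big\},
\]
and the right side tends to one uniformly in $D\ge3$. \qed

\end{document}
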